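# The Cost of Ranking Like a Fair Lottery

Claude

*Autonomous unpublished manuscript*

## Abstract

Equal-Opportunity Ranking (EOR), due to Rastogi and Joachims, shares scarce places among groups as a lottery among the relevant candidates would, while requiring fewer reviews. The agreement holds in expectation. We determine how far it can be strengthened to agreement in distribution, assuming independent relevances and rankings that are fixed before review begins.

Consider pools of size $n\to\infty$ obtained by replicating a fixed pool with rational relevance probabilities in $(0,1)$. Require the sequence of groups of the relevant candidates to be within total variation $O(n^{-\alpha})$ of the lottery's. We show that the least limiting review cost is the value of a linear program that balances the first $\lceil 2\alpha\rceil+1$ powers of the probabilities in every group. EOR balances only the first power. The cost of lottery fairness is therefore a staircase in $\alpha$, with steps at the multiples of $1/2$, that ends at the cost of the lottery itself. We give the largest possible speed-up on each step in closed form. Finally, for two groups we compare only the first places filled, and find the sharp number of places up to which a vanishing distance from the lottery is compatible with the cost of EOR.

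**Keywords:** ranking, fairness, lottery, disparate uncertainty, lower bounds

## 1 Introduction

A committee that fills its places by reading down a ranked list sees only some of the qualified candidates. Rastogi and Joachims [1] show that sorting by probability of relevance can shut out a group about which the model is uncertain. Their remedy, EOR, keeps the groups' shares of expected relevance nearly equal in every prefix, as a uniformly random order does. They justify the criterion by this correspondence with a lottery and prove that EOR meets it at nearly optimal cost. We ask whether an informative ranking can also reproduce the *distribution* of the lottery's group outcomes.

The admissions example of [1] shows why this is a stronger demand. The majority has 1,000 applicants with probability 0.9 and 9,000 with probability 0.01. The minority has 2,000 applicants with probability 0.1. The 9,000 low-scoring applicants carry 9% of the majority's expected relevance, but about half of its variance. If unusually many of them are qualified, a lottery tends to give the majority more of the 500 places. EOR ranks them too low to respond. One might hope to repair this with a little randomization. We show that, as this pool is scaled up, every policy whose complete outcome becomes indistinguishable from the lottery's needs asymptotically as many reviews as the lottery.

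Throughout, relevances are independent and the ranking is drawn before any of them is revealed. Our contributions are as follows.

- **A lower bound for all randomized policies.** Suppose each group has expected relevance $\Omega(n)$. A policy within distance $\varepsilon$ of the lottery must balance the first $j$ powers of the probabilities in every group, up to $O(\sqrt n+\varepsilon(n\log\frac1\varepsilon)^{j/2})$ (Theorem 4.2). If the probabilities are bounded away from zero and the policy respects their order within groups, as EOR does, it saves only $O(\sqrt n+n\varepsilon\log\frac1\varepsilon)$ reviews over the lottery (Corollary 4.3).
- **A matching construction.** On replicated pools with rational probabilities, balancing $j$ powers suffices for distance $O(n^{-(j-1)/2})$. This determines the limiting cost at every polynomial accuracy (Theorem 5.2). We also determine the best speed-up for probabilities in a given interval (Theorem 5.3).
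- **A sharp threshold for a limited number of places.** Take a replicated pool with two groups, and compare only the first places, amounting to a fraction $T$ of the expected relevant candidates. Vanishing distance is attainable at the cost of EOR when $T$ is below an explicit $t^*$, and is unattainable when $T>t^*$ (Theorem 6.1). In the admissions example, $t^*\approx0.96$ and $T\approx0.42$.

These results do not contradict the guarantees of [1]. They concern deviations no larger in order than the lottery's own fluctuations, which a criterion stated in expectation does not control.

## 2 Related Works

*Equal Opportunity under Uncertainty:* Equal opportunity was introduced for classification in [2], and uncertainty was identified as a source of unfairness in rankings in [3]. The closest work is [1], from which we take the model and the lottery benchmark. Its Proposition 5.1 shows that EOR costs no more than the lottery at prefixes where it is exactly fair. Bachmat and Livni Navon [4] study the price of equal opportunity under a capacity constraint. The group criteria in [1, 2, 4] constrain expected counts and correspond to the first level of our hierarchy.

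*Randomized Selection:* The normative case for lotteries is made in [5, 6]. Recent algorithms randomize a selection given intervals for the candidates' quality [7], or sample rankings that always meet representation constraints [8, 9]. These constraints concern the candidates who are listed. Ours concerns those who turn out to be relevant. We know of no earlier bounds on the cost of matching the lottery in distribution.

*Moment Matching:* Sums of indicators whose parameters have equal power sums are known to be close in total variation, by work of Roos [10] and Daskalakis and Papadimitriou [11]. Lemma B.1 is a version of this fact. Our exchanges are solutions of equations of Prouhet–Tarry–Escott type. The duality between moment matching and Chebyshev approximation is classical, and Wu and Yang [12] use it in a similar form. Passing from weak convergence to total variation by smoothing is also standard [13]. The main new point is the converse: no randomization of the ranking avoids moment matching, even though only a sequence of group labels is observed.

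## 3 Distance from a Fair Lottery

There are $n$ candidates in $G\ge2$ disjoint nonempty groups. Candidate $i$ has a known *score* $p_i$ and a hidden relevance $r_i\sim\mathrm{Bernoulli}(p_i)$, independently of the others. The *mass* of a set is the sum of its scores. Group $g$ has mass $N_g$, written $nRel(g)$ in [1], and contains $R_g$ relevant candidates. Put $N=\sum_gN_g$ and $R=\sum_gR_g$.

A policy $\pi$ draws a ranking $\sigma$ independently of the relevances, and $\sigma_k$ denotes its top $k$. The lottery $\pi^{\rm unif}$ draws $\sigma$ uniformly. The *outcome* $W$ is the word of length $R$ that lists the groups of the relevant candidates in rank order. A principal with $m$ places gives them to the first $m$ letters.

**Definition 3.1 (Lottery Gap).** The gap $\Delta(\pi)$ is the total variation distance between the laws of $W$ under $\pi$ and under $\pi^{\rm unif}$.

The law of the counts $(R_g)$ does not depend on the policy. So $\Delta(\pi)$ is the average, over these counts, of the distance between the conditional law of $W$ and a uniformly random arrangement.

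For $t\in(0,1)$, let $K(t)$ be the position of the $\lceil tN\rceil$-th relevant candidate, or $n$ if there is none. Let $x_i(t)=\mathbb P(i\in\sigma_{K(t)})$. The *review cost* is the expected fraction of the pool that is read in order to fill $\lceil tN\rceil$ places:
$$c(t\mid\pi)=\frac{\mathbb E K(t)}n=\frac1n\sum_i x_i(t).$$

A *replicated pool* consists of $M$ copies of each member $s$ of a fixed base pool whose scores are rational numbers in $(0,1)$. The copies have independent relevances. This models a predictor with finitely many score bins. Limits are taken as $M\to\infty$, and constants may depend on the base pool. The lottery has cost $t+o(1)$.

### 3.1 Illustrative Example

In the base pool, let group A have 45 candidates with score 0.1, 18 with score 0.5 and 5 with score 0.9. Let group B have 36 candidates with score 0.5. Each group has mass 18. Take $t=1/2$.

Per copy of the base pool, EOR reads 18 candidates from B. From A it reads the five with score 0.9 and nine with score 0.5. These fourteen carry half of A's mass, but only 30% of its variance $\sum p_i(1-p_i)$. The variance share matters because, for a fixed set $S\subseteq g$,
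$$\operatorname{Cov}\Big(\sum_{i\in S}r_i,\;R_g\Big)=\sum_{i\in S}p_i(1-p_i).$$
It measures how strongly the shortlist responds to the actual number of relevant candidates in the group.

The 18 middling candidates of A carry exactly half of both its mass and its variance. No such shortcut also balances third powers. Theorem 5.2 gives the following limits.

| Requirement | Reviews per copy of the base pool |
|---|---|
| EOR | 32 |
| $\Delta\to0$, or $\Delta=O(n^{-\alpha})$ with $0<\alpha\le1/2$ | 36 |
| $\Delta=O(n^{-\alpha})$ with $\alpha>1/2$ | 52, as for the lottery |

## 4 Equality of Opportunity of Higher Order

**Definition 4.1 (Balanced Selection).** A vector $x\in[0,1]^n$ is *$(j,t)$-balanced* if
$$\sum_{i\in g}(x_i-t)\,p_i^d=0\qquad\text{for every group $g$ and } d=1,\dots,j.$$
Let $c_j(t)$ be the minimum of $\frac1n\sum_ix_i$ over these vectors.

Averaging over copies shows that replication does not change $c_j(t)$. Clearly $c_1(t)\le c_2(t)\le\dots\le t$. On a replicated pool, EOR takes each group in decreasing order of score and keeps the groups' shares of mass within $O(1/n)$ of each other [1, Theorem 6.1]. Its cost therefore tends to $c_1(t)$.

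The lower bound holds for arbitrary scores and needs no replication.

**Theorem 4.2 (Closeness to the Lottery Forces Balance).** For every integer $j\ge2$ and $\gamma>0$ there is a constant $C$ with the following property. Suppose $N_g\ge\gamma n$ for all $g$, and $\Delta(\pi)\le\varepsilon$ with $0<\varepsilon\le1/2$. Then for all $t\in(0,1)$, all $g$ and $1\le d\le j$,
$$\Big|\sum_{i\in g}(x_i(t)-t)\,p_i^d\Big|\le C\Big(\sqrt n+\varepsilon\big(n\log\tfrac1\varepsilon\big)^{j/2}\Big).$$

*Proof Sketch:* We use the relevant candidates outside $g$ as a clock. The surplus of $g$ at a given clock time is a function of the word, and under the lottery it has mean zero given $R_g$. Its mean therefore stays near zero under $\pi$ when we reweight by $e^{\theta R_g}$ for small $\theta$. The reweighting multiplies the odds of every member of $g$ by $e^\theta$, and derivatives in $\theta$ produce the powers of $p_i$. The full proof is in Appendix B.1. ∎

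The case $j=2$ already conflicts with ranking by score inside a group. This bears on the question, raised in [1], of combining fairness within and between groups.

**Corollary 4.3 (Within-Group Order).** In Theorem 4.2, suppose also that all scores are at least $a>0$, and that $x_i(t)\ge x_{i'}(t)$ whenever $i,i'$ are in the same group and $p_i>p_{i'}$. Then
$$c(t\mid\pi)\ge t-O_{a,\gamma}\big(n^{-1/2}+\varepsilon\log\tfrac1\varepsilon\big).$$

The proof is in Appendix B.2. For comparison, running EOR with probability $\varepsilon$ and the lottery otherwise has gap at most $\varepsilon$. On a replicated pool it costs $t-\varepsilon(t-c_1(t))+o(1)$.

## 5 Computing Rankings Close to a Lottery

The construction draws a lottery and cuts it into blocks. It then exchanges candidates between blocks while preserving the first $j$ power sums of each group in each block. An exchange can shorten an early block while barely changing the law of its number of relevant candidates.

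Fix a base pool and checkpoints $0=t_0<t_1<\dots<t_H=1$, and put $w_h=t_h-t_{h-1}$. Let $0=x^0\le x^1\le\dots\le x^H=1$ be vectors on the base pool such that $x^h$ is $(j,t_h)$-balanced. The array $v_{s,h}=x_s^h-x_s^{h-1}-w_h$ lies in the subspace
$$\mathcal V=\Big\{z:\ \sum_hz_{s,h}=0\ \ \forall s,\qquad\sum_{s\in g}z_{s,h}\,p_s^d=0\ \ \forall g,h,\ 1\le d\le j\Big\}.$$
Since the scores are rational, $\mathcal V$ has a basis of integer arrays.

> **Algorithm 1: Lottery with Exchanges**
> 1. Round the coordinates of $(M-M^{2/3})v$ in this basis, obtaining an integer array $z\in\mathcal V$ within $O(1)$ of it.
> 2. Put each candidate independently in block $h$ with probability $w_h$. Let $X_{s,h}$ count the copies of $s$ in block $h$.
> 3. If $X+z\ge0$, move copies between blocks so that the counts become $X+z$.
> 4. List the blocks in order, shuffling each one uniformly.

**Theorem 5.1 (Fairness and Cost Guarantee).** For $j\ge2$, Algorithm 1 on the replicated pool has $\Delta(\pi)=O(n^{-(j-1)/2})$. For $0<h<H$, its cost $c(t_h\mid\pi)$ tends to the average entry of $x^h$.

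The proof is in Appendix B.3. Together with Theorem 4.2 it gives the main result.

**Theorem 5.2 (Exact Cost at Every Polynomial Accuracy).** Fix a base pool, $t\in(0,1)$ and $\alpha>0$, and put $j=\lceil2\alpha\rceil+1$.

1. Among sequences of policies on the replicated pools with $\Delta=O(n^{-\alpha})$, the least value of $\liminf c(t\mid\pi)$ is $c_j(t)$.
2. Among sequences with $\Delta\to0$, it is $c_2(t)$.
3. We have $c_j(t)=t$ if and only if every group has at most $j$ distinct scores.

*Proof Sketch:* Theorem 4.2 forces balance of order $j$ once $\alpha>(j-2)/2$, and Theorem 5.1 shows that it suffices while $\alpha\le(j-1)/2$. See Appendix B.4. ∎

The policy attaining $c_j(t)$ is chosen for the given $t$, but its fairness guarantee covers all numbers of places at once. Part 3 describes the pools on which nothing can be saved. The next theorem describes the most favorable pools.

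**Theorem 5.3 (Largest Speed-up over the Lottery).** Let $0<a<b<1$, $t\in(0,1)$, $\alpha>0$ and $j=\lceil2\alpha\rceil+1$, and put
$$\Lambda_j=\coth^2\!\big(j\operatorname{artanh}\sqrt{a/b}\,\big).$$
Consider any pools with $n\to\infty$, scores in $[a,b]$ and all groups of size $\Omega(n)$. Policies with $\Delta=O(n^{-\alpha})$ satisfy
$$\liminf c(t\mid\pi)\ \ge\ \frac{t}{t+(1-t)\Lambda_j}.$$
For rational $t$, Algorithm 1 comes arbitrarily close to this bound on suitable replicated pools.

The proof is in Appendix B.5. For small $t$ the best speed-up is about $\Lambda_j$. The same formula with $j=1$ gives $b/a$, the corresponding value for EOR. For scores in $[0.01,0.9]$, the values $\Lambda_1,\dots,\Lambda_4$ are approximately $90$, $23.0$, $10.6$ and $6.3$. Since $\Lambda_j\to1$, a superpolynomially small gap leaves no asymptotic speed-up on these pools.

## 6 Extension to a Limited Number of Places

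The full word reveals how many candidates of each group are relevant. An auditor who sees only the filled places knows less. For $T\in(0,1)$, let $\Delta_T(\pi)$ be the lottery gap after truncating $W$ to at most $\lceil TN\rceil$ letters.

Take a base pool with two groups A and B of masses $\nu_A$ and $\nu_B$. As in [1], put $q_s=p_s/\nu_g$ for $s\in g$. Let $q_g(\cdot)$ be the nonincreasing step function on $(0,1)$ in which each $s\in g$ contributes a step of height $q_s$ and length $q_s$. Define $\beta$ and $t^*$ by
$$\beta=\sum_sq_s^2=\int_0^1(q_A+q_B),\qquad\qquad \beta\int_0^{t^*}\frac{du}{q_A(u)+q_B(u)}=1.$$
By Cauchy–Schwarz, there is a unique such $t^*\in(0,1]$.

**Theorem 6.1 (Threshold for Matching the Lottery at the Cost of EOR).** On the replicated pools of a two-group base pool:

1. If $T<t^*$, there are policies with $\Delta_T\to0$ and $c(t\mid\pi)\to c_1(t)$ for all $t\in(0,1)$.
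2. If $T>t^*$, no sequence of policies has both $\Delta_T\to0$ and $c(t\mid\pi)\to c_1(t)$ for all $t\le T$.

*Proof Sketch:* Below $t^*$, EOR fluctuates less than the lottery in every contrast between the groups over the blocks used in the proof. Gaussian perturbations of the block boundaries supply the missing variance. Above $t^*$, one contrast already fluctuates too much, and randomizing the ranking cannot concentrate it. See Appendix C. ∎

The example of Section 3.1 has $t^*=33/35$. The threshold can also be arbitrarily small. Take two identical groups with two scores, where the higher score carries a fraction $w$ of the mass. Then $t^*\to w$ as the lower score tends to zero.

## 7 Conclusion

EOR is the first level of a hierarchy that leads to the lottery. On replicated pools, vanishing distance from the lottery requires balancing variance as well as relevance, and each further factor of $n^{-1/2}$ in accuracy requires one more power of the scores. With two groups and a number of places below the threshold, the visible outcome can be matched at no asymptotic cost over EOR.

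We leave open the critical case $T=t^*$, matching constructions for arbitrary scores, and policies that adapt to the reviewer's decisions.

## 8 Ethical Considerations

A small lottery gap is a guarantee about groups. By Corollary 4.3, obtaining a vanishing gap while keeping a constant-factor saving requires favoring some lower-scoring candidates over higher-scoring members of their own group. This may be a good reason to prefer EOR, or the weaker requirement of Section 6. Our constructions also assume that the scores are exact.

## A Notation and Basic Estimates

We realize the lottery by sorting independent uniform timestamps in $[0,1]$. The DKW inequality [14] implies the following. If $Y(u)$ counts the points in $[0,u]$ among $k\le n$ independent uniform points, then
$$\mathbb P\big(\sup_u|Y(u)-uk|>y\big)\le2e^{-2y^2/n}.$$

Let $W_g(m)$ count the letters $g$ among the first $m$ letters of $W$. Define
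$$\Theta=\max_{g,\ m\le R}\Big|W_g(m)-\frac{mN_g}N\Big|,\qquad\Xi=\max_{g,\,k}\Big|\sum_{i\in g\cap\sigma_k}(r_i-p_i)\Big|.$$
For bounded $G$, every policy satisfies
$$\mathbb E\,\Xi=O(\sqrt n),\qquad\mathbb E\,\Theta=O(\sqrt n+n\Delta(\pi)).\tag{1}$$
The first bound is Doob's inequality, applied conditionally on $\sigma$. For the second, let $Y_g(u)$ count the relevant members of $g$ with timestamp at most $u$. DKW and $\operatorname{Var}R_g\le n$ give $\mathbb E\sup_u|Y_g(u)-uN_g|=O(\sqrt n)$. Hence $\mathbb E\Theta=O(\sqrt n)$ under the lottery. The bound under $\pi$ follows because $\Theta$ is a function of $W$ with values in $[0,n]$.

Put $p(\theta)=pe^\theta/(1-p+pe^\theta)$. Its derivative of order $d-1$ is $\kappa_d(p(\theta))$, where
$$\kappa_1(p)=p,\qquad\kappa_{d+1}(p)=p(1-p)\kappa_d'(p).$$
The polynomial $\kappa_d$ is the $d$-th cumulant of a Bernoulli variable. It has degree exactly $d$ and vanishes at zero, so
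$$\operatorname{span}(\kappa_1,\dots,\kappa_j)=\operatorname{span}(p,\dots,p^j).\tag{2}$$

## B Proofs

### B.1 Proof of Theorem 4.2

Constants depend only on $j$ and $\gamma$. Note that $G\le1/\gamma$. We may assume that $n$ is large. We may also assume $\varepsilon\ge n^{-j}$, since at $\varepsilon=n^{-j}$ the claimed bound is already $O(\sqrt n)$. Fix $g$ and $t$.

**Step 1: A statistic of the word.** Put $R'=R-R_g$, $N'=N-N_g\ge\gamma n$ and $\ell=\lceil tN'\rceil$. Let $k'$ be the position of the $\ell$-th relevant candidate outside $g$, or $n$ if there is none. Define
$$\tau=\min\Big\{1,\frac\ell{R'+1}\Big\},\qquad\omega_i=\mathbf 1\{i\in\sigma_{k'}\}-\tau\quad(i\in g),\qquad D=\sum_{i\in g}\omega_ir_i.$$
Both $D$ and $R_g$ are functions of $W$. Under any policy, $\omega$ is determined by $\sigma$ and the relevances outside $g$. It is therefore independent of $(r_i)_{i\in g}$.

Consider the lottery, and condition on all relevances. If $R'<\ell$, then $\omega=0$. Otherwise each $i\in g$ precedes the $\ell$-th relevant outsider with probability $\ell/(R'+1)$. Hence
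$$\mathbb E_{\rm unif}[D\mid R_g]=0.\tag{3}$$
When $R'\ge\ell$, let $U$ be the timestamp of that outsider, and put $Y'=\sum_{g'\ne g}Y_{g'}$. Then
$$|D|\le\sup_u|Y_g(u)-uR_g|+n|U-\tau|,\qquad|U-\tau|\le\frac{1+\sup_u|Y'(u)-uR'|}{R'}.$$
We have $R'\ge\gamma n/2$ except with probability $e^{-\Omega(n)}$. So DKW gives
$$\mathbb P_{\rm unif}(|D|>\lambda\sqrt n)\le O(e^{-\Omega(\lambda^2)})+e^{-\Omega(n)}.$$
Since $|D|\le n$, it follows that $\|D\|_4=O(\sqrt n)$ under the lottery.

Put $L=C_0\sqrt{n\log(1/\varepsilon)}$ with $C_0$ large. By the last display and Hoeffding's inequality, each of
$$\mathbb P_{\rm unif}(|D|>L),\qquad\mathbb P(|R_g-N_g|>L),\qquad\mathbb P_\pi\Big(\Big|D-\sum_{i\in g}\omega_ip_i\Big|>L\ \Big|\ \omega\Big)\tag{4}$$
is at most $\varepsilon^2$.

**Step 2: Reweighting.** Define the events
$$\mathcal F=\Big\{\Big|\sum_{i\in g}\omega_ip_i\Big|\le2L\Big\},\qquad\mathcal E=\{|D|\le3L,\ |R_g-N_g|\le L\}.$$
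By (4) and $\Delta(\pi)\le\varepsilon$,
$$\mathbb P_\pi(\mathcal F^c)\le\mathbb P_\pi(|D|>L)+\varepsilon^2\le2\varepsilon,\qquad\mathbb P_\pi(\mathcal F\cap\mathcal E^c)\le2\varepsilon^2,\qquad\mathbb P_{\rm unif}(\mathcal E^c)\le2\varepsilon^2.$$

For $0\le\theta\le1/L$, let $Z_\theta=e^{\theta R_g}/\mathbb Ee^{\theta R_g}$. Jensen's inequality gives $Z_\theta\le e^{\theta(R_g-N_g)}$, and Hoeffding's lemma then gives $\|Z_\theta\|_4=O(1)$. The variable $f=DZ_\theta\mathbf 1_{\mathcal E}$ is a function of $W$ with $|f|\le3eL$. By (3) and Hölder's inequality,
$$|\mathbb E_{\rm unif}f|=|\mathbb E_{\rm unif}[DZ_\theta\mathbf 1_{\mathcal E^c}]|\le\|D\|_4\,\|Z_\theta\|_4\,\mathbb P_{\rm unif}(\mathcal E^c)^{1/2}=O(\varepsilon L).$$
Therefore $|\mathbb E_\pi f|=O(\varepsilon L)$.

Under $\pi$, Hoeffding's inequality conditional on $\omega$ gives $\|D\mathbf 1_{\mathcal F}\|_4=O(L)$. Applying Hölder's inequality to the last term below, we obtain
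$$\Psi(\theta):=\mathbb E_\pi[DZ_\theta\mathbf 1_{\mathcal F}]=\mathbb E_\pi f-\mathbb E_\pi[f\mathbf 1_{\mathcal F^c}]+\mathbb E_\pi[DZ_\theta\mathbf 1_{\mathcal F\cap\mathcal E^c}]=O(\varepsilon L).\tag{5}$$

**Step 3: Differentiating.** The event $\mathcal F$ depends only on $\omega$. By independence,
$$\Psi(\theta)=\sum_{i\in g}\mathbb E_\pi[\omega_i\mathbf 1_{\mathcal F}]\;p_i(\theta).$$
Thus the derivatives of $\Psi$ of order at most $j$ are $O(n)$ everywhere. For $d\le j$, take the forward difference quotient of $\Psi$ at zero of order $d-1$ and step $1/(jL)$. It is $O(\varepsilon L^d)$ by (5), and it differs from $\Psi^{(d-1)}(0)$ by $O(n/L)$. Hence
$$\sum_{i\in g}\mathbb E_\pi[\omega_i\mathbf 1_{\mathcal F}]\,\kappa_d(p_i)=O(\varepsilon L^j+\sqrt n).$$
By (2), we may replace $\kappa_d(p_i)$ with $p_i^d$. Removing $\mathbf 1_{\mathcal F}$ changes the sum by at most $2\varepsilon n=O(\varepsilon L^j)$. Moreover,
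$$|\tau-t|\le\min\Big\{1,\frac{|R'-N'|+1}{R'+1}\Big\},$$
so $\mathbb E|\tau-t|=O(n^{-1/2})$. We conclude that
$$\sum_{i\in g}\big(\mathbb P_\pi(i\in\sigma_{k'})-t\big)p_i^d=O(\varepsilon L^j+\sqrt n).\tag{6}$$

**Step 4: Returning to $K(t)$.** The prefix $\sigma_{K(t)}$ contains $\min\{\lceil tN\rceil,R\}=tN+O(1+\Xi)$ relevant candidates. Similarly, $\sigma_{k'}$ contains $tN'+O(1+\Xi)$ relevant outsiders, and hence $tN+O(1+\Xi+\Theta)$ relevant candidates in total. In both prefixes, the members of $g$ therefore have mass $tN_g+O(1+\Xi+\Theta)$.

The two prefixes are nested and $p_i^d\le p_i$. So their sums of $p_i^d$ over $g$ differ by $O(1+\Xi+\Theta)$. By (1), this has expectation $O(\sqrt n+\varepsilon n)$. Together with (6), this proves the theorem. ∎

### B.2 Proof of Corollary 4.3

Fix $g$. Let $p^*$ be the largest score of a member with $x_i(t)<t$, or $a$ if there is none. By the order assumption, every term $(x_i(t)-t)(p_i-p^*)$ is nonnegative. Hence
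$$0\le\sum_{i\in g}(x_i(t)-t)(p_i-p^*)\le\frac1a\sum_{i\in g}(x_i(t)-t)(p_i^2-p^*p_i).$$
Theorem 4.2 with $j=2$ bounds both the right side and $|\sum_{i\in g}(x_i(t)-t)p_i|$ by $O(\sqrt n+n\varepsilon\log\frac1\varepsilon)$. Subtracting gives the same bound for $p^*|\sum_{i\in g}(x_i(t)-t)|$. Use $p^*\ge a$ and sum over the groups. ∎

### B.3 Proof of Theorem 5.1

We have
$$\mathbb EX_{s,h}+z_{s,h}=(M-M^{2/3})(x_s^h-x_s^{h-1})+M^{2/3}w_h+O(1).$$
Except with probability $e^{-\Omega(M^{1/3})}$, every $X_{s,h}$ is within $M^{2/3}w_h/2$ of $Mw_h$. Call such an $X$ *typical*. For typical $X$ and large $M$, the exchange in step 3 takes place.

**Fairness.** Without step 3, the algorithm is the lottery. Let $Y_{g,h}$ count the relevant members of $g$ in block $h$. With or without step 3, conditionally on $Y$, the words of the blocks are independent uniform arrangements of their letters. So it suffices to compare the two laws of $Y$.

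Condition on a typical $X$. In both cases the $Y_{g,h}$ are independent sums of Bernoulli variables. Since $z\in\mathcal V$, the exchange preserves the first $j$ power sums of their parameters. Their variances are $\Omega(n)$. Applying Lemma B.1 to each of the $GH$ coordinates gives $\Delta=O(n^{-(j-1)/2})$.

**Cost.** For typical $X$, the first $h$ blocks contain $Mx_s^h+o(M)$ copies of each $s$, and have mass $t_hN+o(n)$. The scores are bounded below and $\Xi=O_P(\sqrt n)$. Thus $K(t_h)=M\sum_sx_s^h+o_P(n)$, and bounded convergence finishes the proof. ∎

**Lemma B.1.** Fix $j\ge2$. Let $Y$ and $Y'$ each be a sum of at most $n$ independent Bernoulli variables. Suppose their parameters have equal power sums of orders $1,\dots,j$, and $\operatorname{Var}Y=\Omega(n)$. Then $d_{TV}(Y,Y')=O(n^{-(j-1)/2})$.

*Proof.* By (2), the first $j$ cumulants agree. Let $\mu$ be the common mean, and let $\phi_1,\phi_2$ be the characteristic functions of $Y-\mu$ and $Y'-\mu$. We have
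$$|1-p+pe^{\mathrm iu}|^2=1-4p(1-p)\sin^2(u/2).$$
So for some $\lambda>0$ and all $|u|\le\pi$, we get $|\phi_l(u)|\le e^{-\lambda nu^2}$ and, by the product rule, $|\phi_l'(u)|=O(ne^{-\lambda nu^2})$.

For $|u|\le1/2$, write $\phi_l=e^{\psi_l}$ with $\psi_l(0)=0$. Taylor's theorem gives
$$\psi_1-\psi_2=O(n|u|^{j+1}),\qquad\psi_1'-\psi_2'=O(n|u|^j),\qquad\psi_1'=O(n|u|).$$
On this interval, therefore,
$$|\phi_1-\phi_2|=O(n|u|^{j+1})\,e^{-\lambda nu^2},\qquad|\phi_1'-\phi_2'|=O(n|u|^j+n^2|u|^{j+2})\,e^{-\lambda nu^2}.$$
Let $f(k)=\mathbb P(Y=k)-\mathbb P(Y'=k)$. By Parseval's identity,
$$\sum_kf(k)^2\Big(1+\frac{(k-\mu)^2}n\Big)=\frac1{2\pi}\int_{-\pi}^\pi\Big(|\phi_1-\phi_2|^2+\frac{|\phi_1'-\phi_2'|^2}n\Big)du=O(n^{1/2-j}).$$
Since $\sum_k(1+(k-\mu)^2/n)^{-1}=O(\sqrt n)$, Cauchy–Schwarz gives $(\sum_k|f(k)|)^2=O(n^{1-j})$. ∎

### B.4 Proof of Theorem 5.2

The choice of $j$ means that $(j-2)/2<\alpha\le(j-1)/2$. By the first inequality, the bound of Theorem 4.2 is $o(n)$. Average $x_i(t)$ over the copies of each base candidate. Every limit point of these averages is $(j,t)$-balanced, so $\liminf c(t\mid\pi)\ge c_j(t)$. By the second inequality, Theorem 5.1 attains $c_j(t)$, using $H=2$, $t_1=t$ and an optimal $x^1$. This proves part 1.

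Part 2 follows in the same way with $j=2$, since $\varepsilon\log(1/\varepsilon)\to0$ as $\varepsilon\to0$.

For part 3, note that the constant vector $t$ is balanced and lies in the interior of the cube. It is therefore optimal exactly when the objective is constant on the affine space of solutions. This means that, on each group, the constant $1$ is a linear combination of $p,\dots,p^j$. Equivalently, some polynomial of degree at most $j$ equals $1$ at zero and vanishes on all the scores of that group. Such a polynomial exists exactly when the group has at most $j$ distinct scores. ∎

### B.5 Proof of Theorem 5.3

Let $\mathrm{Ch}_j$ be the Chebyshev polynomial of the first kind. Put
$$\eta=1\Big/\mathrm{Ch}_j\Big(\frac{b+a}{b-a}\Big),\qquad P(p)=\eta\,\mathrm{Ch}_j\Big(\frac{b+a-2p}{b-a}\Big).$$
Then $P(0)=1$ and $|P|\le\eta$ on $[a,b]$. Since $\frac{b+a}{b-a}=\cosh(2\operatorname{artanh}\sqrt{a/b})$, we have $(1+\eta)/(1-\eta)=\Lambda_j$.

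**Lower bound.** The polynomial $Q=1-P$ is a linear combination of $p,\dots,p^j$. Theorem 4.2 gives $\sum_i(x_i(t)-t)Q(p_i)=o(n)$. With $k=\sum_ix_i(t)$ and $S=\sum_iQ(p_i)$, it follows that
$$(1+\eta)k\ge tS-o(n),\qquad(1-\eta)(n-k)\le(1-t)S+o(n).$$
Eliminating $S$ gives $(1-t)\Lambda_jk\ge t(n-k)-o(n)$, which is the claimed bound.

**Sharpness.** For nodes $0<y_0<\dots<y_j$, put $\lambda_l=\prod_{l'\ne l}y_{l'}/(y_{l'}-y_l)$. This number has sign $(-1)^l$. By Lagrange interpolation, $f(0)=\sum_l\lambda_lf(y_l)$ for every polynomial $f$ of degree at most $j$. Let $S_{\rm even}$ and $S_{\rm odd}$ be the sums of $|\lambda_l|$ over even and odd $l$.

First take the nodes in $[a,b]$ at which $P(y_l)=(-1)^l\eta$. The choices $f=1$ and $f=P$ give $S_{\rm even}-S_{\rm odd}=1$ and $S_{\rm even}+S_{\rm odd}=1/\eta$. Hence $S_{\rm even}/S_{\rm odd}=\Lambda_j$. Now move the nodes to nearby rationals in $[a,b]$. The $\lambda_l$ become rational, and the ratio changes arbitrarily little.

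In each group, give the score $y_l$ a multiplicity proportional to $t|\lambda_l|$ for odd $l$ and to $(1-t)|\lambda_l|$ for even $l$. The choices $f(p)=p^d$ show that selecting exactly the odd nodes is $(j,t)$-balanced. This selection is a fraction $t/(t+(1-t)S_{\rm even}/S_{\rm odd})$ of the pool. Apply Theorem 5.1. ∎

## C Proof of Theorem 6.1

Choose $T'$ strictly between $T$ and $t^*$. Choose $0=t_0<\dots<t_H=T'$ so that each $q_g$ has a constant value $q_{g,h}$ on $(t_{h-1},t_h)$. Put $w_h=t_h-t_{h-1}$, $\bar q_h=q_{A,h}+q_{B,h}$ and $\beta_g=\sum_{s\in g}q_s^2$.

Given $H$ consecutive blocks at the top of a ranking, let $Y_{g,h}$ count the relevant members of $g$ in block $h$, and put
$$\hat Y_{g,h}=\sqrt M\,\big(Y_{g,h}/N_g-w_h\big).$$
We use two covariance matrices for $\hat Y$, both block diagonal over the groups.

- For the lottery, cut at the timestamps $t_h$, the covariance is
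$$\Sigma_g^{\rm lot}=\operatorname{diag}(w_h/\nu_g)-\beta_gww^{\mathsf T}.$$
- For fixed blocks that take mass $w_hN_g$ from each group in decreasing order of score, the limiting covariance is
$$\Sigma_g^{\rm eor}=\operatorname{diag}(w_h/\nu_g-w_hq_{g,h}).$$
Changing $o(n)$ members of the blocks does not affect this limit.

For a contrast $y=(u,-u)\in\mathbb R^{2H}$, we obtain
$$y^{\mathsf T}(\Sigma^{\rm lot}-\Sigma^{\rm eor})\,y=\sum_hw_h\bar q_hu_h^2-\beta\Big(\sum_hw_hu_h\Big)^2.\tag{7}$$
Put $I=\sum_hw_h/\bar q_h$. Then $\beta I<1$ in part 1 and $\beta I>1$ in part 2.

### C.1 Below the Threshold

Cauchy–Schwarz gives $(\sum w_hu_h)^2\le I\sum w_h\bar q_hu_h^2$, so (7) is positive for $u\ne0$. Let $\zeta$ be a standard Gaussian vector in $\mathbb R^H$, and let $J$ be the covariance of $(\zeta,\zeta)$. The kernel of $J$ is exactly the space of contrasts. By compactness of the unit sphere (Finsler's lemma),
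$$\Gamma=\Sigma^{\rm lot}+\rho^2J-\Sigma^{\rm eor}$$
is positive definite for a sufficiently large fixed $\rho$.

**The policy.** Draw $\xi\sim\mathcal N(0,\Gamma)$. Sort each group by decreasing score, and cut off consecutive pieces of masses $N_g(w_h+\xi_{g,h}/\sqrt M)+O(1)$. Block $h$ is the union of the two $h$-th pieces, shuffled uniformly. The remaining candidates follow in their EOR order. To make the cuts well defined for large $M$, replace $\xi$ by zero if its norm exceeds $M^{1/4}$. We treat $\zeta$ in the same way below.

Apart from $o(n)$ candidates, each block contains one score per group. The law of large numbers for the shuffle shows that the prefix of mass $tN+O(1)$ has the same score counts as EOR's, up to $o_P(n)$. Hence $c(t\mid\pi)\to c_1(t)$ for every $t$.

**Matching the counts.** The central limit theorem, conditional on $\xi$, gives $\hat Y\Rightarrow\mathcal N(0,\Sigma^{\rm eor}+\Gamma)$ under this policy. Now cut the lottery into timestamp intervals of lengths $w_h+\rho\zeta_h/\sqrt M$, with $\zeta$ independent of everything else. This does not alter its ranking. The resulting counts $Y'$ satisfy $\hat Y'\Rightarrow\mathcal N(0,\Sigma^{\rm lot}+\rho^2J)$. The two limits are the same nondegenerate Gaussian.

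We strengthen this to total variation. Given the contents of the blocks, the coordinates of $Y$ are independent Bernoulli sums of variance $\Omega(M)$. The same holds for $Y'$, outside an event of exponentially small probability. Such a sum is unimodal, and its largest atom is $O(M^{-1/2})$ by the characteristic function bound in Lemma B.1. So a unit shift of one coordinate changes the law of $Y$, or of $Y'$, by $O(M^{-1/2})$ in total variation.

Fix $\lambda>0$, and let $V$ be independent and uniform on the integer points of $[0,\lambda\sqrt M]^{2H}$. Adding $V$ changes each law by $O(\lambda)$. A point probability of $Y+V$ is the probability that $Y$ lies in a box, divided by the number of points in the box. Box probabilities converge uniformly, because the weak limit has a density. Thus the point probabilities of $Y+V$ and $Y'+V$ differ by $o(M^{-H})$, uniformly. By tightness, a set of $O(M^H)$ points carries all but an arbitrarily small part of both laws. Hence $d_{TV}(Y+V,Y'+V)\to0$. Letting $\lambda\to0$ gives $d_{TV}(Y,Y')\to0$.

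In both rankings, the words of the blocks are independent uniform arrangements given the counts. Since $T<T'$, the blocks contain the first $\lceil TN\rceil$ letters with probability tending to one. Therefore $\Delta_T\to0$. ∎

### C.2 Above the Threshold

Take $u_h=1/\bar q_h$ and $y=(u,-u)$. Then (7) equals $I-\beta I^2<0$, so
$$v_{\rm lot}:=y^{\mathsf T}\Sigma^{\rm lot}y\ <\ v_{\rm eor}:=y^{\mathsf T}\Sigma^{\rm eor}y.$$
Suppose that some policies have $\Delta_T\to0$ and $c(t_h\mid\pi)\to c_1(t_h)$ for $h=1,\dots,H$.

**The test.** Put $m_h=\lceil t_hN\rceil$ and
$$S(m)=\sqrt M\Big(\frac{W_A(m)}{N_A}-\frac{W_B(m)}{N_B}\Big),\qquad S^*=\sum_hu_h\big(S(m_h)-S(m_{h-1})\big).$$
We ignore the event $R<\lceil TN\rceil$, whose probability tends to zero. Under the lottery, for each $h\ge1$,
$$S(m_h)=O_P(1),\qquad\max_{|m-m_h|\le M^{2/3}}|S(m)-S(m_h)|=o_P(1).\tag{8}$$
The first statement follows from (1). For the second, condition on $R_A$ and $R_B$. The increments in question have means $O_P(M^{-1/3})$. By Hoeffding's inequality for sampling without replacement and a union bound, they all lie within $O_P(M^{-1/6}\sqrt{\log M})$ of their means.

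Since $T'<T$, the statements in (8) concern only the first $\lceil TN\rceil$ letters. They therefore hold under $\pi$ as well. Consequently, under either policy,
$$S^*=y^{\mathsf T}\hat Y+o_P(1)\tag{9}$$
whenever, for each $h$, the first $h$ blocks contain $m_h+O_P(\sqrt M)$ relevant candidates. Using the timestamp blocks gives $S^*\Rightarrow\mathcal N(0,v_{\rm lot})$ under the lottery.

**The test under $\pi$.** End block $h$ at the first position $k_h$ at which the prefix has mass at least $t_hN$. These blocks depend only on $\sigma$. Since $\Xi=O_P(\sqrt M)$, equation (9) applies, and $k_h=K(t_h)+O_P(\sqrt M)$. By (8), the members of each group $g$ in $\sigma_{k_h}$ have mass $t_hN_g+o_P(n)$.

Consider the random vector that records the fraction of the copies of each base candidate lying in $\sigma_{k_h}$. Every subsequential weak limit is supported on $(1,t_h)$-balanced vectors. By the cost assumption, its average entry has expectation $c_1(t_h)$. It is therefore supported on minimizers. A minimizer takes the highest scores in each group, and is unique up to exchanges among equal scores within a group. So our blocks have the score counts that define $\Sigma^{\rm eor}$, up to $o_P(n)$.

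Given $\sigma$, the variable $y^{\mathsf T}\hat Y$ is thus a sum of independent terms of size $O(M^{-1/2})$, with variance $v_{\rm eor}+o_P(1)$. Its mean may depend on $\sigma$, but a Gaussian of given variance puts the most mass on a symmetric interval when it is centered. The Berry–Esseen theorem and (9) give
$$\limsup\mathbb P_\pi(|S^*|\le1)\le\mathbb P\big(|\mathcal N(0,v_{\rm eor})|\le1\big)<\mathbb P\big(|\mathcal N(0,v_{\rm lot})|\le1\big)=\lim\mathbb P_{\rm unif}(|S^*|\le1).$$
Since $S^*$ depends only on the first $\lceil TN\rceil$ letters, this contradicts $\Delta_T\to0$. ∎
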